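# Entropic optimal transport with smooth Gaussian reference processes: a sharp threshold for the continuous-time limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectories can be reconstructed from time marginals by minimizing relative entropy with respect to a reference process. Smooth references are chosen in order to obtain smooth trajectories. We determine how regular the marginals must be for this reconstruction to have a limit of finite entropy as the observation times become dense. Consider a stationary Gaussian reference of Matérn type with smoothness $\nu>1$. On the torus, the limit exists for all positive densities that are $C^4$ in time and $s$-Hölder in space if and only if $s>\min(1/2,1/\nu)$. For the heat kernel, every $s>0$ suffices. For finite $\nu$, the same threshold holds on $\mathbb R^d$ for positive densities that are Gaussian outside a bounded set and have at least $\max(4,\nu+1/2)$ time derivatives. For centred non-degenerate Gaussian marginals on $\mathbb R^d$, the limit exists exactly when the covariance belongs to $H^{\nu+1/2}$ as a function of time.

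## 1 Introduction

**Background.** In trajectory inference, one observes the law of a process at several times and has to supply the dependence between these times. Freulon, Georgakis and Panaretos [9] draw this dependence from a Gaussian reference process. They solve the two-marginal entropic transport problem for Gaussian inputs and a correlated Gaussian reference, and they glue the solutions into a Markov chain. They put forward two aims. The reconstruction should be stable when the time grid is refined, and its regularity should be tunable through the reference, for instance through a Matérn kernel or the heat kernel. Their construction is extended in [10] to Hilbert spaces and to references that are Markov on a finite tree.

A glued chain cannot reproduce a smooth reference, even when the data are the marginals of that reference. Indeed, a stationary limit of Gauss–Markov chains has a covariance satisfying $\rho(t+t')\rho(0)=\rho(t)\rho(t')$ for $t,t'\ge0$, and such a covariance is constant if it is differentiable. To retain the reference, one has to penalize the law of the whole path. This is the global alternative discussed at the end of [9]. On a fixed grid it gives the momentum bridges of [6] and the smooth Schrödinger bridges of [13]. We ask whether it is stable when the grid is refined.

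**Entropic optimal transport with a continuum of marginals.** For a Brownian reference the answer is classical [3, 5, 8]. The limit is a Nelson diffusion, and its entropy is governed by the kinetic energy and the Fisher information of the marginals. In particular, the density needs one full spatial derivative. This theory underlies the consistency results of [14] and the convergence rates of [20].

It rests on the Fokker–Planck equation. For a differentiable reference, the position marginals satisfy no closed equation, and we know of no earlier criterion for the existence of the limit. We find that the required spatial regularity is

$$s_\nu:=\min\Big(\frac12,\frac1\nu\Big).$$

The exponent is constant for $1<\nu\le2$ and decreases afterwards, because two mechanisms compete. A density oscillation of small amplitude $a$ and frequency $k$ can be sustained by deflecting the particles that travel along its crests, at cost $a^2k$. It can also be sustained by confining a fraction $a$ of the particles to tubes of width $1/k$, at cost about $ak^{1/\nu}$.

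The exponent $1/2$ is that of velocity averaging in kinetic theory [12], and $1/\nu$ is the small-ball exponent of the reference [19]. Both exceed the gain of $1/(2\nu)$ derivatives used in regularization by noise [4, 11].

**Outline and contributions.** Section 2 reduces convergence under refinement to the finiteness of an entropy. Section 3 states the main results. Section 4 constructs processes with exactly prescribed marginals on the torus, and Section 5 proves the matching obstruction. Section 6 treats Euclidean space, including the Gaussian marginals of [9]. Standard facts, labelled (A1)–(A5), are collected in the appendix.

**Notation.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure. The *spectrum* of a function is the support of its spatial Fourier transform, and $p(D)$ is the Fourier multiplier with symbol $p$. We write $\gamma_A$ for the centred Gaussian density with covariance $A$, and $\gamma_u:=\gamma_{uI_d}$. The operator $T_u:=e^{u\Delta/2}$ is convolution with $\gamma_u$. On trigonometric polynomials it is also defined for $u<0$. Inside $\mathrm{KL}(\cdot|\cdot)$, a random variable stands for its law. Constants $c,C>0$ may change from line to line, and never depend on the frequency $k$ or the amplitude $a$.

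## 2 Statement of the problem and reduction to finite entropy

### 2.1 Statement of the problem

**Assumption 2.1.** The process $Z$ has $d$ independent coordinates. Each is centred, stationary and Gaussian, with covariance $\rho(t)=\int e^{i\omega t}S(\omega)\,d\omega$. Either

$$c(1+|\omega|)^{-1-2\nu}\le S(\omega)\le C(1+|\omega|)^{-1-2\nu}\quad\text{for some }\nu\in(1,\infty),$$

or $\rho(t)=e^{-t^2/(2\ell^2)}$ is the heat kernel. In the second case we set $\nu=\infty$ and $1/\nu=0$.

The paths of $Z$ are $C^1$. We denote by $\mathcal H$ its Cameron–Martin space on $[0,1]$, and use the same symbol for a single coordinate. On $\mathbb R^d$, the reference $Q$ is the law of $(Z_t)_{t\in[0,1]}$. On $\mathbb T^d$, it is the law of $U+Z$, where $U$ is uniform and independent of $Z$.

A *flow* is a weakly continuous family $\mu=(\mu_t)_{t\in[0,1]}$ of probability measures, which we identify with their densities when these exist. For a grid $0=t_0<\dots<t_n=1$ and $\varepsilon\in(0,\infty]$, the global version of the problem of [9] is

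$$\min\Big\{\frac1{2\varepsilon}\,\mathbb E_P\sum_j \operatorname{dist}(X_{t_j},X_{t_{j+1}})^2+\mathrm{KL}(P|Q)\ :\ P_{t_j}=\mu_{t_j}\text{ for all }j\Big\}.\tag{2.1}$$

Here $P$ is a law on continuous paths, with marginals $P_t$. For $\varepsilon=\infty$ this is the problem of [13]. Its continuous-time counterpart is

$$I(\mu):=\inf\{\mathrm{KL}(P|Q)\ :\ P_t=\mu_t\text{ for all }t\in[0,1]\}.\tag{2.2}$$

We call $\mu$ *admissible* if $I(\mu)<\infty$. The cost $I$ is convex, including under countable mixtures.

### 2.2 Reduction to finite entropy

**Proposition 2.1.** *If $\mu$ is admissible, then (2.1) and (2.2) have unique solutions. As the mesh tends to zero, the solution of (2.1) converges in total variation to the solution $P^\star$ of (2.2), and the values converge. If $\mu$ is not admissible, the value of (2.1) tends to infinity.*

The limit therefore depends neither on the grids nor on $\varepsilon$. Since $P^\star\ll Q$, it has every almost sure regularity property of the reference. The proof follows Csiszár [7].

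*Proof.* Existence and uniqueness follow from (A1). As the mesh tends to zero, any weak limit of laws satisfying the grid constraints satisfies all the constraints of (2.2). By (A1), the lower limit of the entropies of such laws is at least $I(\mu)$. This proves the last assertion.

If $I(\mu)<\infty$, then $\mathbb E_{P^\star}\int|\dot X_t|^2dt<\infty$ by (A1) and (A3). The transport term of $P^\star$ is thus bounded by a constant times the mesh, and the values converge. Let $P$ solve (2.1) and set $\bar P=(P+P^\star)/2$. Then

$$\mathrm{KL}(P|\bar P)+\mathrm{KL}(P^\star|\bar P)=\mathrm{KL}(P|Q)+\mathrm{KL}(P^\star|Q)-2\,\mathrm{KL}(\bar P|Q).$$

The right-hand side tends to zero, because $\bar P$ satisfies the grid constraints. Pinsker's inequality concludes. ∎

### 2.3 Confining the reference

For $\nu<\infty$ and $k\ge1$, set $\Omega:=k^{1/\nu}$. We split the reference into independent stationary processes,

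$$Z=z+Z^k,\qquad\text{where }Z^k\text{ has spectral density }\min(S,\Omega^{-1-2\nu}).\tag{2.3}$$

The spectral density of $z$ vanishes outside $[-C\Omega,C\Omega]$. Each coordinate of $Z^k_t$ has variance $v_k\le Ck^{-2}$. By (A2), the Cameron–Martin norm of $Z^k$ satisfies

$$\|h\|_k^2\le C\int(\Omega+|\omega|)^{1+2\nu}|\hat h(\omega)|^2d\omega\tag{2.4}$$

for any extension of $h$ to $\mathbb R$.

**Lemma 2.1.** *Let $\nu\in(1,\infty]$ and $k\ge1$. There is a centred Gaussian process $Z^k$ with $\operatorname{Cov}(Z^k_t)=v_k(t)I_d$ such that*

$$\|v_k\|_{C^4}\le Ck^{-2}\qquad\text{and}\qquad \mathrm{KL}(Z^k|Z)\le Ck^{1/\nu}\log^2(2k).$$

*For $\nu<\infty$, it is the process in (2.3).*

*Proof.* We may take $d=1$. Let $\nu<\infty$, and let $\Lambda=C\Omega\ge1$ bound the frequencies of $z$. The variables $\Lambda^{-n}z^{(n)}(j/\Lambda)$, for integers $0\le j\le\Lambda$ and $n\ge0$, have variance at most $\rho(0)$. For $\eta\in(0,1)$, let $E$ be the event that each of them has modulus at most $\eta2^n$. By (A5),

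$$\log(1/\mathbb P(E))\le C\Omega\log^2(2/\eta).$$

On $E$, Taylor's series gives $|z^{(l)}|\le e^2\eta(2\Lambda)^l$ on $[0,1]$. By (2.4), $\|z\|_k\le C\Omega^{\nu+1/2}\|z\|_{C^m[0,1]}$ with $m=\lceil\nu+1/2\rceil$. Hence a choice $\eta=ck^{-C}$ ensures $\|z\|_k\le1$ on $E$.

The law of $Z$ dominates $\mathbb P(E)$ times its conditional law given $E$. Using (A1), convexity in the second argument and the Cameron–Martin formula, we get

$$\mathrm{KL}(Z^k|Z)\le\log(1/\mathbb P(E))+\tfrac12\,\mathbb E\big[\|z\|_k^2\,\big|\,E\big]\le C\Omega\log^2(2k).$$

For the heat kernel, write $Z=\sum_nN_nf_n$, where the $N_n$ are independent standard normal variables and $f_n(t)=e^{-t^2/(2\ell^2)}(t/\ell)^n/\sqrt{n!}$. We have $\|f_n\|_{C^4}\le C2^{-n}$. Define $Z^k$ by dividing $N_n$ by $k$ for each $n\le\log_2k$. This gives the bound on $v_k$, and each modified coefficient contributes at most $\log k$ to the entropy. ∎

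On the torus, let $Y$ have density at most $C_0$, let $h$ be a random element of $\mathcal H$, and let $(Y,h)$ be independent of $Z^k$. The chain rule and (A2) give

$$\mathrm{KL}(Y+h+Z^k\,|\,Q)\le\log C_0+\mathrm{KL}(Z^k|Z)+\tfrac12\mathbb E\|h\|_{\mathcal H}^2.\tag{2.5}$$

**Remark 2.1.** The smooth elements of $\mathcal H$ are dense in every $C^n[0,1]$. Indeed, $\mathcal H$ contains the functions whose Fourier transform is bounded and supported in $[-1,1]$. Their closure contains $\cos\omega t$ and $\sin\omega t$ for $|\omega|<1$. Differentiating in $\omega$ shows that it contains all polynomials. In particular, we can fix a smooth scalar function $\theta\in\mathcal H$ with $\theta'>0$ on $[0,1]$.

## 3 Sharp threshold for smooth reference processes

For $s\in(0,1)$, let $\mathcal C^{m,s}$ be the space of functions $g(t,x)$ whose derivatives $\partial_t^lg$, $0\le l\le m$, are bounded, continuous and $s$-Hölder in $x$ uniformly in $t$. It carries the corresponding norm.

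**Theorem 3.1 (Torus).** *Let $\nu\in(1,\infty]$ and $s\in(0,1)$. All strictly positive flows on $\mathbb T^d$ of class $\mathcal C^{4,s}$ are admissible if and only if*

$$s>\min(1/2,1/\nu).$$

*Otherwise there is a counterexample that does not depend on time.*

**Theorem 3.2 (Euclidean space).** *Let $\nu\in(1,\infty)$ and $s\in(0,1)$, and let $m\ge\max(4,\nu+1/2)$ be an integer. Consider the strictly positive flows $\mu_t=\gamma_{A_t}+g_t$ on $\mathbb R^d$ where $A$ is a $C^m$ curve of positive-definite matrices and $g\in\mathcal C^{m,s}$ vanishes outside a bounded set. They are all admissible if and only if $s>\min(1/2,1/\nu)$.*

For the marginals studied in [9], there is a criterion for each individual flow.

**Theorem 3.3 (Gaussian marginals).** *Let $A$ be a continuous curve of positive-definite matrices and $\mu_t=\gamma_{A_t}$ on $\mathbb R^d$. For $\nu\in(1,\infty)$, the flow is admissible if and only if $A\in H^{\nu+1/2}([0,1])$. For the heat kernel, it is admissible only if $A-I_d$ extends to a real-analytic function on $\mathbb R$ that vanishes at infinity.*

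**Remark 3.1 (Geometry of the state space).** On $\mathbb R^d$, the required time regularity grows with $\nu$. The heat kernel cannot even sustain a constant covariance other than its own. On the torus, four time derivatives suffice for every $\nu$. In particular, analytic paths can carry, with finite entropy, a flow that is constant up to time $1/2$ and then moves.

**Remark 3.2 (Integrated Brownian motion).** By (A3), admissibility is unchanged if $Z$ is replaced by an equivalent Gaussian process. Consider an $n$-fold integrated Brownian motion, $n\ge1$, with non-degenerate Gaussian initial position and derivatives. By Girsanov's theorem, it is equivalent to the Matérn process with $\nu=n+1/2$. The three theorems therefore apply to it. The reference of momentum bridges corresponds to $n=1$, and its threshold is $1/2$.

## 4 Construction of admissible flows on the torus

Fix a smooth radial function $\chi$, supported in $\{1/2\le|\xi|\le2\}$, such that $\sum_k\chi(\xi/k)=1$ for $|\xi|\ge1$. From now on, $k$ ranges over $1,2,4,\dots$. Write $\chi=\sum_{i=1}^d\chi_i$, where $\chi_i$ is smooth, even and supported in

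$$K_i:=\{1/2\le|\xi|\le2,\ |\xi_i|\ge1/(4\sqrt d)\}.$$

A *block of frequency $k$ and amplitude $a$* is a real function $g(t,x)$, of class $C^4$ in $t$, with spectrum in some $kK_i$ and with $|\partial_t^lg|\le a$ for $l\le4$. If $g\in\mathcal C^{4,s}$ has spatial mean zero, then

$$g=\sum_{k,i}g_{k,i},\qquad g_{k,i}:=\chi_i(D/k)g,\tag{4.1}$$

and $g_{k,i}$ is a block of amplitude $Ck^{-s}\|g\|_{\mathcal C^{4,s}}$. We give two exact realizations of the flow $1+g$ when $g$ is a block.

### 4.1 Confined particles

The first construction uses straight lines, travelled with the clock $\theta$ of Remark 2.1. Their distribution comes from the filtered back-projection formula of tomography [17].

**Proposition 4.1.** *Let $\nu\in(1,\infty]$. Every block of frequency $k$ and amplitude $a\le c$ satisfies*

$$I(1+g)\le Ca\,k^{1/\nu}\log^2(2k).$$

*Proof.* Define $G(\theta(t),\cdot):=T_{-v_k(t)}g(t,\cdot)$. By Lemma 2.1 and (A4), $G(\tau,x)$ and its first four $\tau$-derivatives are bounded by $Ca$. Extend $G$ to $\tau\in\mathbb R$ by its Taylor polynomials at the endpoints, multiplied by a fixed cutoff. This preserves the spectrum and the bounds.

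For $w\in\mathbb R$, and with $e_i$ the $i$-th basis vector, set

$$f(x,w):=\frac1{2\pi}\int_{\mathbb R}|D_i|G(\tau,x+\tau we_i)\,d\tau.$$

Its Fourier coefficient at $\xi$ is $\frac{|\xi_i|}{2\pi}\int\hat G(\tau,\xi)e^{\mathrm i\tau w\xi_i}d\tau$. We apply (A4) directly, and also after four integrations by parts in $\tau$. This gives

$$|f(x,w)|\le F(w):=C_1ak(1+k|w|)^{-4}.$$

Fourier inversion in the variable $w\xi_i$ gives

$$\int_{\mathbb R}f(x-\tau we_i,w)\,dw=G(\tau,x).\tag{4.2}$$

Let $\lambda:=\int F=2C_1a/3$, which is at most one if $c$ is small. As $f$ has mean zero in $x$, the function $(F(w)+f(y,w))/\lambda$ is a probability density on $\mathbb T^d\times\mathbb R$. Let $(Y,W)$ have this density and be independent of $Z^k$. By (4.2), the process

$$X_t:=Y+\theta(t)We_i+Z^k_t$$

has marginals $1+g/\lambda$.

The density of $Y$ is at most $2$, and $\mathbb EW^2\le C$. By (2.5), the law $P$ of $X$ has entropy at most $Ck^{1/\nu}\log^2(2k)$. The mixture $\lambda P+(1-\lambda)Q$ has marginals $1+g$ and the announced cost. ∎

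### 4.2 Resonant particles

The second construction perturbs a particle only through the Fourier modes that are nearly orthogonal to its velocity. The displacement is built from the slow part $z$ and charged to the independent part $Z^k$. This use of scales is in the spirit of [1].

**Proposition 4.2.** *Let $1<\nu<2$. Every block of sufficiently large frequency $k$ and amplitude $a\le ck^{1/\nu-1}$ satisfies*

$$I(1+g)\le Ca^2k.$$

*Proof.* We use (2.3) and set $\delta:=\Omega/k=\Omega^{1-\nu}$, so that $a\le c\delta$. Extend $g$ in time as above, with support in $[-1,2]$.

For large $k$, the variance $\sigma^2$ of a coordinate of $\dot z_t$ is bounded above and away from zero, because $\nu>1$. For $l\ge2$, the variance of $z_t^{(l)}$ is at most $C\Omega^{2l-2\nu}$, because $\nu<2$. Hence all the Gaussian vectors in

$$M_t:=1+|\dot z_t|+\sum_{l=2}^4\frac{|z^{(l)}_t|}{\delta\,\Omega^{l-1}}$$

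have bounded variance after the indicated normalization.

*Step 1: the conditional density.* With $\psi(u):=e^{-u^2/2}$, define

$$G(t,y):=\sum_\xi\hat g(t,\xi)\,e^{v_k|\xi|^2/2}\Big(1+\frac{\sigma^2|\xi|^2}{\Omega^2}\Big)^{1/2}\psi\Big(\frac{\xi\cdot\dot z_t}{\Omega}\Big)e^{\mathrm i\xi\cdot(y+z_t)},$$

and let $\varphi:=\partial_i^{-1}G$. Since $\mathbb E\,\psi(\xi\cdot\dot z_t/\Omega)=(1+\sigma^2|\xi|^2/\Omega^2)^{-1/2}$, we have

$$\mathbb E\,G(t,x-z_t)=T_{-v_k}g(t,x).\tag{4.3}$$

*Step 2: estimates.* Put $\varphi_{l,n}:=k^{1-n}\Omega^{-l}\partial_t^l\partial_i^n\varphi$ for $l+n\le3$. We claim that, for each $q\ge0$,

$$\|\varphi_{l,n}(t,\cdot)\|_\infty\le C\frac a\delta M_t^{\,l},\qquad \mathbb E\big[M_t^q\,\|\varphi_{l,n}(t,\cdot)\|_{L^2}^2\big]\le C_q\frac{a^2}\delta.\tag{4.4}$$

Write $u=\xi\cdot\dot z_t/\Omega$. The operator $\Omega^{-1}\partial_t$ multiplies $e^{\mathrm i\xi\cdot z_t}$ by $\mathrm iu$. It sends $u$ to $(\xi/k)\cdot\ddot z_t/(\delta\Omega)$, and it sends $z^{(j)}_t/(\delta\Omega^{j-1})$ to $z^{(j+1)}_t/(\delta\Omega^{j})$. Moreover, the square root in $G$ equals $\delta^{-1}(\delta^2+\sigma^2|\xi/k|^2)^{1/2}$. Thus $\varphi_{l,n}$ is a sum of a bounded number of terms

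$$\frac{R_t}{\delta}\sum_\xi\partial_t^{j}\hat g(t,\xi)\,p(\xi/k)\,\Psi\Big(\frac{\xi\cdot\dot z_t}\Omega\Big)e^{\mathrm i\xi\cdot(y+z_t)}.$$

Here $j\le l$, $|R_t|\le CM_t^{\,l}$, the symbol $p$ is smooth near $K_i$ uniformly in $k$, and $\Psi$ is a fixed polynomial times $\psi$.

For any vector $w$, the operator $\Psi(D\cdot w)$ is an integral of translations along $w$. Its norm on $L^\infty$ is therefore bounded independently of $w$. Together with (A4), this proves the first bound.

For the second, condition on the standard normal variable $N=\xi\cdot\dot z_t/(\sigma|\xi|)$. Gaussian regression gives $\mathbb E[M_t^q\,|\,N]\le C_q(1+|N|)^q$. Consequently

$$\mathbb E\Big[M_t^q\,\Big|\Psi\Big(\frac{\xi\cdot\dot z_t}\Omega\Big)\Big|^2\Big]\le C_q\int_{\mathbb R}\Big|\Psi\Big(\frac{\sigma|\xi|r}\Omega\Big)\Big|^2dr\le C_q\,\delta.$$

Parseval's identity now gives the second bound in (4.4).

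*Step 3: the marginals.* For $c$ small, (4.4) gives $|G|=|\varphi_{0,1}|\le1/2$. The map $y\mapsto y+\varphi(t,y)e_i$ is then a diffeomorphism of the torus, with Jacobian $1+G$. Let $Y_t=U+h_te_i$ be the preimage of $U$, so that

$$h_t+\varphi(t,U+h_te_i)=0.\tag{4.5}$$

Given $z$, the variable $Y_t$ has density $1+G(t,\cdot)\le3/2$. By (4.3), the process $X_t:=Y_t+z_t+Z^k_t$ has marginals $1+g$.

*Step 4: the entropy.* Given $(U,z)$, the process $X$ is the reference shifted by $he_i$. Hence $\mathrm{KL}(X|Q)\le\frac12\mathbb E\|h\|_k^2$.

Differentiate (4.5). For $l\le3$, the quantity $k\Omega^{-l}h^{(l)}_t$ is a universal polynomial in $(1+G)^{-1}$ and the $\varphi_{j,n}$, evaluated at $(t,Y_t)$. Every monomial contains at least one factor $\varphi_{j,n}$. We keep one such factor and bound the others by the first estimate in (4.4). We then integrate over $Y_t$ given $z$ and apply the second estimate. This yields

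$$\mathbb E\,|k\Omega^{-l}h_t^{(l)}|^2\le Ca^2/\delta.$$

The function $h$ is supported in $[-1,2]$, and $1+2\nu<6$. By (2.4),

$$\mathbb E\|h\|_k^2\le C\Omega^{1+2\nu}\int\mathbb E\big(|h_t|^2+\Omega^{-6}|h_t'''|^2\big)dt\le C\,\frac{\Omega^{1+2\nu}a^2}{k^2\delta}=Ca^2k.\qquad∎$$

### 4.3 Proof of sufficiency in Theorem 3.1

Fix $s_\nu<s_1<s_2<s$.

*Flows close to the uniform one.* Every block $g$ of amplitude $ck^{-s_1}$ satisfies $I(1+g)\le C$. For $\nu\ge2$, and for bounded $k$, this follows from Proposition 4.1. In the remaining case it follows from Proposition 4.2, since $s_1>1/2>1-1/\nu$.

Choose weights $\pi_{k,i}$ proportional to $k^{s_1-s_2}$ and summing to one. For $g$ of spatial mean zero, (4.1) gives

$$1+g=\sum_{k,i}\pi_{k,i}\,(1+g_{k,i}/\pi_{k,i}).$$

By convexity, there is $r>0$ such that $1+g$ is admissible whenever $\|g\|_{\mathcal C^{4,s_2}}\le r$.

*Approximation.* We next show that any strictly positive flow $\mu'\in\mathcal C^{4,s}$ is a limit in $\mathcal C^{4,s_2}$ of admissible flows. After mollifying in space and taking Bernstein polynomials in time, we may assume that $\mu'$ is smooth. As in Moser's argument [16], the vector field $-\nabla\Delta^{-1}\partial_t\mu'/\mu'$ generates diffeomorphisms $x\mapsto x+w(t,x)$ that carry $\mu'_0$ to $\mu'_t$.

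By Remark 2.1, we can approximate $w$ in $C^6$ by a finite sum $\tilde w$ of products of a smooth element of $\mathcal H$ and a trigonometric polynomial. The maps $x\mapsto x+\tilde w(t,x)$ remain diffeomorphisms. They carry $\mu_0'$ to a smooth flow $\tilde\mu$ that is close to $\mu'$ in $C^5$. By (2.5), the flow $T_{v_k(t)}\tilde\mu_t$ is admissible. It tends to $\tilde\mu$ in $\mathcal C^{4,s_2}$ as $k\to\infty$.

*Conclusion.* Let $\eta:=\frac12\min\mu$ and $\mu':=(\mu-\eta)/(1-\eta)$. Choose an admissible $\mu''$ with $\|\mu'-\mu''\|_{\mathcal C^{4,s_2}}\le r\eta$. Then

$$\mu=(1-\eta)\mu''+\eta\Big(1+\frac{1-\eta}\eta(\mu'-\mu'')\Big)$$

is a mixture of two admissible flows. ∎

## 5 Regularity forced by finite entropy

In this section $\nu<\infty$ and the state space is the torus. Set

$$\beta_k:=\begin{cases}k^{-1/2},&1<\nu<2,\\ k^{-1/2}\log^{1/2}(2k),&\nu=2,\\ k^{-1/\nu},&\nu>2.\end{cases}$$

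The following condition holds for every admissible flow, with no positivity or smoothness assumption.

**Theorem 5.1.** *If $\mu$ is admissible, then*

$$\int_0^1\|\chi(D/k)\mu_t\|_{L^1}\,dt\le C\beta_k\,(1+I(\mu)).$$

*Moreover, the left-hand side is $o(\beta_k)$ as $k\to\infty$.*

We first choose a filtration. Let $\kappa(r):=c_0r^{\nu-1/2}e^{-r/8}$ and let $B$ be a two-sided Brownian motion. The process $Z'_t=\int_{-\infty}^t\kappa(t-r)\,dB_r$ has spectral density proportional to $c_0^2(1/64+\omega^2)^{-\nu-1/2}$. For small $c_0$, we can therefore write $Z=Z'+Z''$ with $Z''$ independent of $B$. Let $\mathcal F_t$ be generated by $U$, the whole path $Z''$, and the increments of $B$ before time $t$. We write $X=U+Z$.

**Lemma 5.1.** *Let $V(t,x)$ be real and measurable, with $|V|\le1$ and spectrum in $\{k/2\le|\xi|\le2k\}$. For every $t_0\in[0,1]$,*

$$\mathbb E\Big[\Big(\int_{t_0}^1V(t,X_t)\,dt\Big)^2\,\Big|\,\mathcal F_{t_0}\Big]\le C\beta_k^2.$$

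*Proof.* Let $t=t_0+\tau$ and $t'=t+u\le1$, with $\tau,u>0$. Set

$$q(r):=\kappa(r+u)/\kappa(r)=e^{-u/8}(1+u/r)^{\nu-1/2}.$$

Given $\mathcal F_{t_0}$ and $Z_t$, the vector $Z_{t'}$ is Gaussian with covariance $\Sigma I_d$, where

$$\Sigma=\int_0^u\kappa(r)^2dr+\min_{\alpha\in\mathbb R}\int_0^\tau\kappa(r)^2(q(r)-\alpha)^2dr.$$

The first term is at least $cu^{2\nu}$. If $u\le\tau$, then $-q'\ge cu/\tau^2$ on $[\tau/2,\tau]$, so the second term is at least $cu^2\tau^{2\nu-2}$. In all cases,

$$\Sigma\ge c\,(u^{2\nu}+u^2\tau^{2\nu-2}).$$

By (A4), $\|T_\Sigma V(t',\cdot)\|_\infty\le Ce^{-ck^2\Sigma}$. Expanding the square, we bound the conditional second moment by

$$C\int_0^1\!\!\int_0^1e^{-ck^2(u^{2\nu}+u^2\tau^{2\nu-2})}du\,d\tau\le C\int_0^1\min\big(k^{-1/\nu},k^{-1}\tau^{1-\nu}\big)d\tau.$$

Splitting the last integral at $\tau=k^{-1/\nu}$ gives the bound $C\beta_k^2$. ∎

We pass to exponential moments by the John–Nirenberg argument for processes; see [15].

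**Lemma 5.2.** *Let $V_n(t,x)$ be real, bounded and measurable, with spectrum in $\{|\xi|\ge k_n\}$, where $k_n\to\infty$. Suppose that $\mathbb E[(\int_{t_0}^1V_n(t,X_t)dt)^2|\mathcal F_{t_0}]\le1$ for all $n$ and $t_0$. Put $F_n:=\int_0^1V_n(t,X_t)dt$. If $\mathrm{KL}(P|Q)<\infty$, then*

$$|\mathbb E_PF_n|\le C(1+\mathrm{KL}(P|Q))\qquad\text{and}\qquad\mathbb E_PF_n\to0.$$

*Proof.* Fix $n$ and let $L_t=\int_0^tV_n(r,X_r)dr$. Take a finite grid on which consecutive values of $L$ differ by at most one. The hypothesis extends to stopping times with values in this grid. For two such times $\sigma\le\sigma'$, it gives $\mathbb E[|L_{\sigma'}-L_\sigma|\,|\,\mathcal F_\sigma]\le2$.

After any such time, the conditional probability that $L$ moves by $4$ or more along the grid is thus at most $1/2$. Iterating gives $\mathbb P(|F_n|>5j)\le2^{-j}$. Hence $\mathbb Ee^{|F_n|/10}\le C$, and (A1) proves the first assertion.

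Let $R=(dP/dQ)(X)$ and $M\ge1$. The variables $F_n$ are bounded in $L^2$. As functions of $U$, they have spectrum in $\{|\xi|\ge k_n\}$. Hence they tend weakly to zero, and $\mathbb E[R\mathbf 1_{R\le M}F_n]\to0$. By the inequalities of Young and Cauchy–Schwarz,

$$\mathbb E[R\mathbf 1_{R>M}|F_n|]\le20\,\mathbb E[\mathbf 1_{R>M}R\log R]+C\,\mathbb P(R>M)^{1/2}.$$

The right-hand side does not depend on $n$ and tends to zero as $M\to\infty$. ∎

*Proof of Theorem 5.1.* Let $V_k(t,\cdot):=\chi(D/k)\operatorname{sign}(\chi(D/k)\mu_t)$, so that $|V_k|\le C$. The quantity to be estimated equals $\mathbb E_{P^\star}\int V_k(t,X_t)dt$. By Lemma 5.1, the functions $cV_k/\beta_k$ satisfy the hypotheses of Lemma 5.2. ∎

*Proof of necessity in Theorem 3.1.* Put $k_j=16^j$. We show that no admissible flow satisfies

$$\liminf_{j\to\infty}\ k_j^{s_\nu}\int_0^1\!\!\int\cos(k_jx_1)\,d\mu_t(x)\,dt>0.\tag{5.1}$$

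This is enough. The Weierstrass function $\Theta(x)=\sum_{j\ge1}k_j^{-s_\nu}\cos(k_jx_1)$ is $s_\nu$-Hölder, and the constant flow $1+c\Theta$ is positive for small $c$ and satisfies (5.1).

For $\nu\neq2$, we apply Lemmas 5.1 and 5.2 to the functions $ck_j^{s_\nu}\cos(k_jx_1)$. For $\nu=2$, we apply Lemma 5.2 to

$$V_n(x):=\frac cn\sum_{n<j\le2n}k_j^{1/2}\cos(k_jx_1).$$

In both cases the conclusion contradicts (5.1). It remains to check the hypothesis of Lemma 5.2 for $V_n$. Expand the square of the time integral of the sum. By Lemma 5.1, each of the $n$ diagonal terms is at most $Cn$. It suffices to bound each off-diagonal term by $C$.

Let $k\ne k'$ be two of the frequencies. With the notation of Lemma 5.1, the conditional variance of the first coordinate of $kZ_t\pm k'Z_{t'}$ given $\mathcal F_{t_0}$ is

$$k'^2\int_0^u\kappa(r)^2dr+\int_0^\tau\kappa(r)^2\,(k\pm k'q(r))^2dr.$$

If $u\le\tau$, then $1/2\le q\le6$ on $[\tau/2,\tau]$. One frequency is at least $16$ times the other, so $|k\pm k'q|\ge k/2$ on this interval. If $u>\tau$, then $-(\log q)'\ge c/\tau$ on the same interval, so $|k\pm k'q|\ge ck$ on at least half of it.

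The variance is therefore at least $c(k'^2u^4+k^2\tau^4)$. By the formula for the Gaussian characteristic function, the off-diagonal term is at most

$$C(kk')^{1/2}\int_0^\infty\!\!\int_0^\infty e^{-c(k'^2u^4+k^2\tau^4)}\,du\,d\tau\le C.\qquad∎$$

## 6 Marginals on Euclidean space

### 6.1 Gaussian marginals

*Proof of Theorem 3.3.* Fix coordinates $i,j$, finitely many times $t_n$ and real numbers $c_n$. Set

$$F=\sum_nc_n\big(X^i_{t_n}X^j_{t_n}-\rho(0)\delta_{ij}\big).$$

Under $Q$, this variable is centred, with variance at most $2\sum c_nc_{n'}\rho(t_n-t_{n'})^2$. If $\mu$ is admissible, (A1) and (A3) give

$$\Big|\sum_nc_n\big(A^{ij}_{t_n}-\rho(0)\delta_{ij}\big)\Big|^2\le C(1+I(\mu))^2\sum_{n,n'}c_nc_{n'}\rho(t_n-t_{n'})^2.$$

So $A^{ij}-\rho(0)\delta_{ij}$ lies in the reproducing kernel Hilbert space of $\rho^2$, whose spectral density is $S*S$. For $\nu<\infty$ we have $S*S\le C(1+|\omega|)^{-1-2\nu}$, and (A2) gives $A\in H^{\nu+1/2}$. For the heat kernel, $S*S$ is Gaussian, and (A2) gives the analytic extension vanishing at infinity.

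Conversely, let $\nu<\infty$ and $A\in H^{\nu+1/2}$. Choose $k$ such that $A_t>v_kI_d$ for all $t$. The space $H^{\nu+1/2}=\mathcal H$ is stable under composition with smooth functions, so it contains the entries of $(A-v_kI_d)^{1/2}$. Let $N$ be an independent standard normal vector. The process $(A_t-v_kI_d)^{1/2}N+Z_t^k$ has marginals $\gamma_{A_t}$, and it has finite entropy by (A2). ∎

### 6.2 Confinement with Gaussian tails

From now on $\nu<\infty$, the integer $m$ is as in Theorem 3.2, and constants may depend on the flow. A positive family of constant mass is called admissible if its normalization is.

**Lemma 6.1.** *Let $1/\nu<s<1$, and let $A$ be a $C^m$ curve with $A_t\ge4\alpha I_d$, where $\alpha>0$. Suppose that $\int g_t$ does not depend on $t$ and that, for $l\le m$, the derivative $\partial_t^lg$ is continuous and satisfies*

$$|\partial_t^lg(t,x)|\le C\gamma_\alpha(x),\qquad|\partial_t^lg(t,x)-\partial_t^lg(t,y)|\le C|x-y|^s(\gamma_\alpha(x)+\gamma_\alpha(y)).$$

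*If $\mu=\gamma_A+g$ is strictly positive, then it is admissible.*

*Proof.* Suppose that a positive family $f$ solves $\partial_tf+\operatorname{div}(fb)=0$, where $b$ is $C^1$ with linear growth. Let $Y$ solve $\dot Y=b(t,Y)$, with initial law proportional to $f_0$. Then $Y+Z^k$ has marginals proportional to $T_{v_k}f$. By (A2), its entropy is at most

$$\mathrm{KL}(Z^k|Z)+C\sum_{l\le m}\mathbb E\int_0^1|Y_t^{(l)}|^2dt.\tag{6.1}$$

We write $\mu$ as a sum of such families.

*High frequencies.* Let $u_k=C_0k^{-2}$, with $C_0$ such that $u_k\ge2v_k$. For $k>k_0$, with $k_0$ large, set

$$j_k:=-\frac12\int_{u_k}^{4u_k}\nabla T_{u-v_k}g\,du,\qquad\text{so that}\qquad T_{v_k}\operatorname{div}j_k=(T_{u_k}-T_{4u_k})g.$$

For $n\ge1$, the kernel $\nabla^n\gamma_u$ has integral zero and satisfies $|x|^s|\nabla^n\gamma_u(x)|\le C_nu^{(s-n)/2}\gamma_{2u}(x)$. Therefore

$$|\nabla^n\partial_t^lj_k|\le C_nk^{n-1-s}\gamma_{3\alpha/2}\qquad(n\ge0,\ l\le m).$$

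Let $f^k:=c_k\gamma_{2\alpha}+\operatorname{div}j_k$, where $c_k=Ck^{-s}$ is chosen so that $|\operatorname{div}j_k|\le c_k\gamma_{2\alpha}/2$. The velocity field $b=-\partial_tj_k/f^k$ satisfies $|\nabla^n\partial_t^lb|\le C_nk^{n-1}$ for $l<m$. By the chain rule, its trajectories satisfy $|Y^{(l)}|\le C/k$ for $1\le l\le m$.

The family $T_{v_k}f^k$ has mass $c_k$. By (6.1), its normalization has cost at most $Ck^{1/\nu}\log^2(2k)$. Since $s>1/\nu$, the sum $\sum_{k>k_0}T_{v_k}f^k$ is admissible.

*The remainder.* Write $v=v_{k_0}$, $u=u_{k_0}-v$ and $B=A-vI_d$. By telescoping, $\mu-\sum_{k>k_0}T_{v_k}f^k=T_vf$, where

$$f:=\gamma_B+T_ug-\sum_{k>k_0}c_k\gamma_{2\alpha+v_k-v}.$$

As $k_0\to\infty$, $f$ tends to $\mu$ locally uniformly, while $|f-\gamma_B|\le C\gamma_{3\alpha}$. We can thus fix $k_0$ such that $c\gamma_B\le f\le C\gamma_B$. Set

$$J(t,x):=-x\int_1^\infty\partial_tg(t,\lambda x)\,\lambda^{d-1}d\lambda.$$

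Since $\int\partial_tg=0$, we have $\operatorname{div}J=\partial_tg$ in the sense of distributions. Also $|\partial_t^lJ|\le C|x|^{1-d}\gamma_{3\alpha/2}$ for $l<m$. A velocity field for $f$ is

$$b=\big(\tfrac12\dot BB^{-1}x\,\gamma_B-T_uJ\big)/f.$$

It has linear growth, and its derivatives of order less than $m$ have polynomial growth. As $f$ has Gaussian tails, (6.1) is finite. ∎

### 6.3 Proof of Theorem 3.2

Let $N$ be an independent standard normal vector. Constants belong to $\mathcal H$, so $N+Z$ is equivalent to $Z$. By (A3), the two references have the same admissible flows.

*Necessity.* The image of the law of $N+Z$ on the torus is at most a constant times the torus reference. By (A1), the image of an admissible flow is admissible.

Take $\zeta\in C_c^\infty$ whose translates by $2\pi\mathbb Z^d$ sum to one. Consider the density $\gamma_1+c\,\zeta\,(\Theta-\lambda)$, where $\lambda$ makes the perturbation integrate to zero and $c$ is small. This constant flow belongs to the class of the theorem for every $s\le s_\nu$. Its image on the torus satisfies (5.1), so it is not admissible.

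*Sufficiency.* For $\nu\ge2$ this is Lemma 6.1. Let $\nu<2$ and $1/2<s_1<s$. We localize Proposition 4.2 so that it realizes $g$ up to a spatially smooth error.

After a dilation, $g$ is supported in $[-1,1]^d$. Fix $\alpha$ with $A_t\ge4\alpha I_d$. Each process $Z^k$ satisfies Assumption 2.1, and it is equivalent to $Z$ by Lemma 2.1 and (A3). We may therefore assume that $\rho(0)\le\alpha/2$. Extend $g$ periodically and decompose it as in (4.1).

Let $\zeta$ be smooth, supported in $[-2,2]^d$ and equal to one on $[-3/2,3/2]^d$. Let $\zeta_0\ge0$ be a fixed bump around the origin, supported in $(-1,1)^d$ and rescaled so that $\mathbb E\zeta_0(z_t)=1$. The rescaling factor is bounded in $k$. In the proof of Proposition 4.2, take $U$ uniform on the cube $(-\pi,\pi)^d$ and replace $\varphi(t,y)$ by

$$\zeta_0(z_t)\,\zeta(y+z_t)\,\varphi(t,y).$$

This function is supported inside the cube, and it still satisfies (4.4) by Leibniz's rule. Steps 3 and 4 therefore define a process on $\mathbb R^d$ with entropy at most $Ca^2k$ relative to $U+Z$. The law of $U+Z$ is at most a constant times that of $N+Z$.

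Apply this construction to the blocks $g_{k,i}/\pi_k$, where $\pi_k=k^{s_1-s}$ and $k\ge k_0$. Their amplitude is $Ck^{-s_1}$, which is allowed for large $k_0$, and their costs are bounded. As $z_t$ and $\dot z_t$ are independent, (4.3) still computes the marginals. Summing with weights $(2\pi)^d\pi_k$, we obtain the admissible family

$$\mu^1:=\sum_{k\ge k_0,\,i}\Big(\pi_k\,\mathbf 1_{(-\pi,\pi)^d}*\gamma_{\rho(0)}+T_{v_k}\partial_i(\zeta\phi_{k,i})\Big),\qquad\phi_{k,i}:=T_{-v_k}\partial_i^{-1}g_{k,i}.$$

Write $T_{v_k}\partial_i(\zeta\phi_{k,i})=\zeta g_{k,i}+r_{k,i}$. Explicitly,

$$r_{k,i}(x)=T_{v_k}(\phi_{k,i}\,\partial_i\zeta)(x)+\int\gamma_{v_k}(x-y)\,(\zeta(y)-\zeta(x))\,\partial_i\phi_{k,i}(y)\,dy.$$

The function $\phi_{k,i}$ is the convolution of the periodic $g$ with a Schwartz kernel at scale $1/k$. At distance at least $1/4$ from the support of $g$, it and its derivatives decay faster than any power of $k$. This covers the first term, and the part of the integral where $|x-y|\le1/4$. The Gaussian kernel gives the same decay for the rest of the integral. Outside $[-3,3]^d$, the function $r_{k,i}$ equals $T_{v_k}\partial_i(\zeta\phi_{k,i})$, and each of its derivatives is bounded by $Ck^Ce^{-ck^2|x|^2}$. Hence

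$$|\nabla^n\partial_t^lr_{k,i}|\le Ck^{-1}\gamma_\alpha\qquad(n\le1,\ l\le m).$$

We are left with

$$\mu-\mu^1=\gamma_A+\zeta\sum_{k<k_0,\,i}g_{k,i}-\sum_{k\ge k_0,\,i}\big(\pi_k\,\mathbf 1_{(-\pi,\pi)^d}*\gamma_{\rho(0)}+r_{k,i}\big).$$

As $k_0\to\infty$, $\sup|\mu^1|/\gamma_\alpha$ tends to zero, whereas $\mu\ge c\gamma_\alpha$. So $\mu-\mu^1$ is strictly positive for large $k_0$. It satisfies the hypotheses of Lemma 6.1 with any exponent in $(1/\nu,1)$, and is therefore admissible. Thus $\mu$ is a sum of two admissible families. ∎

## 7 Discussion

On admissible flows, the global problem meets both aims of [9]: its solution is stable under refinement, and the limit has the path regularity of the reference. The spatial regularity needed for this never exceeds the Hölder threshold $1/2$ when $\nu>1$. The price of a smooth reference lies in time regularity, and on the torus this price stays bounded, because a small mass of fast particles can wind around the space.

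Several questions remain open. The number of time derivatives in Theorems 3.1 and 3.2 is not claimed to be optimal. These two theorems are sharp in the Hölder scale, but they do not characterize individual flows, and they do not cover densities that vanish. For the heat kernel on $\mathbb R^d$ we have only a necessary condition. Finally, our constructions provide competitors and not the minimizer, and they give no rate in Proposition 2.1.

## A Auxiliary results

**(A1) Relative entropy.** The divergence $\mathrm{KL}$ is jointly convex and does not increase under measurable maps. On a Polish space, $\mathrm{KL}(\cdot|Q)$ is strictly convex where it is finite, and its sublevel sets are weakly compact. It satisfies $\mathbb E_PF\le\mathrm{KL}(P|Q)+\log\mathbb E_Qe^F$. If $Q\le CQ'$, then $\mathrm{KL}(P|Q')\le\mathrm{KL}(P|Q)+\log C$.

**(A2) Cameron–Martin spaces [2].** For a stationary process with spectral density $S$, the Cameron–Martin space on $[0,1]$ is the reproducing kernel Hilbert space of its covariance. It consists of the restrictions of the functions $h(t)=\int e^{i\omega t}\hat h(\omega)d\omega$ with $\int|\hat h|^2/S<\infty$. The squared norm is the infimum of this integral over all extensions. If $Z'$ is a centred Gaussian process and $h$ is an independent random element of $\mathcal H$, the Cameron–Martin formula and convexity give

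$$\mathrm{KL}(h+Z'|Z)\le\mathrm{KL}(Z'|Z)+\tfrac12\mathbb E\|h\|^2_{\mathcal H}.$$

**(A3) Quadratic functionals [2].** If $F$ is an $L^2$ limit of polynomials of degree at most two in a Gaussian process, then $\mathbb E\exp(c|F|/\|F\|_{L^2})\le2$ for a universal $c>0$. Two Gaussian laws are either singular or equivalent, and in the second case the logarithm of their relative density is such a functional. By (A1), a law has finite entropy relative to one of two equivalent Gaussian laws if and only if it has finite entropy relative to the other.

**(A4) Multipliers.** Let $K\subset\mathbb R^d$ be compact, and let $p$ be smooth on a fixed neighbourhood $O$ of $K$. If a function $f$ on $\mathbb T^d$ has spectrum in $kK$, then

$$\|p(D/k)f\|_\infty\le C\|p\|_{C^{d+1}(O)}\|f\|_\infty.$$

Indeed, after multiplication by a cutoff, $p$ is the Fourier transform of a function whose $L^1$ norm is at most $C\|p\|_{C^{d+1}(O)}$.

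**(A5) Šidák's inequality [18].** For a countable family $(N_j)$ of centred, jointly Gaussian variables and numbers $r_j\ge0$,

$$\mathbb P(|N_j|\le r_j\text{ for all }j)\ge\prod_j\mathbb P(|N_j|\le r_j).$$
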